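\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\J{{\bf J}}
\def\M{{\bf M}}
\def\D{{\bf D}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\m{{\bf m}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\w{{\bf w}}
\def\bb{{\bf b}}
\def\g{{\bf g}}
\def\e{{\varepsilon}}
\def\R{\mathbb{R}}
\def\B{{\cal B}}
\def\I{{\cal I}}
\def\K{{\cal K}}
\def\Mf{{\cal M}}
\def\Prob{\hbox{\rm Prob}}
\def\dist{\hbox{\rm dist}}
\def\Cov{\hbox{\rm Cov}}
\def\fin{\hfill$\Box$\medskip}

\begin{document}

\title{Every hyperbolic attractor occurs with non-vanishing probability
in a large balanced Gaussian neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ neurons with a smooth bounded sigmoid response, coupled by the
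Gaussian excitatory--inhibitory matrix of Rajan and Abbott and started from i.i.d.\
Gaussian potentials. For all positive values of the leak and of the coupling
parameters, we prove that any flow on a closed manifold occurs on a stable invariant
manifold of the network, up to a small $C^1$ error and a constant slowing of time,
with probability bounded below as $n\to\infty$. On the same event the solution
converges to this manifold. Hence convergence to rest, to a cycle or to chaos obeys no
zero--one law. If the rows of the matrix are conditioned to sum to zero, the same
holds under a static Gaussian input of any positive variance, and one typical matrix
then produces the given flow for a positive fraction of the inputs. The lower bounds on
the probabilities are not explicit.
\end{abstract}

\section{Introduction}

The question whether a large system with random interactions comes to rest goes back to
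May \cite{May}. For a network of neurons with potentials $x_i(t)$, $i=1,\dots,n$, it
concerns the system
\begin{equation}\label{dynintr}
\x'=-\kappa\x+\J'\phi(\x),
\end{equation}
where a sigmoid $\phi$ acts on each coordinate. When $\J'$ has independent centered
entries of variance $\sigma/n$, the theory of Sompolinsky, Crisanti and Sommers
\cite{SCS} predicts a phase diagram: the parameters decide between rest and chaos, and
the realization of the matrix is irrelevant. The underlying self-averaging of the
distribution of the potentials has been proved on bounded time intervals in various
settings; see \cite{BG} and the recent account \cite{Tou}.

Real neurons are either excitatory or inhibitory. Rajan and Abbott \cite{RA} modeled
this by the matrix
\begin{equation}\label{decintr}
\J'=\J+a\M ,
\end{equation}
where $\J$ is centered and $\M$ has identical rows with entries of order $n^{-1/2}$,
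negative in the inhibitory columns and positive in the excitatory ones, with zero sum.
They found that $\J'$ has eigenvalues outside the disc of the circular law, and that
these disappear if each row of $\J$ is constrained to sum to zero. Feng, Shcherbina and
Tirozzi \cite{FST} studied the linear dynamics, $\phi(x)=x$, under this constraint. They
showed that the part generated by $\J$ is self-averaging, while $\M$ adds to all the
potentials one coherent term. For statistically identical initial data this term is of
order one and stays random as $n\to\infty$. Tao \cite{Tao} later proved, for an
unconstrained version with equal variances, that the outlying eigenvalues are
asymptotically the zeros of a Gaussian Laurent series.

In the nonlinear system the coherent term changes the gain of every neuron, and so acts
back on itself. Simulations and heuristic reductions have shown synchronized equilibria
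and oscillations \cite{GPTW} and coherent chaos \cite{LS}. Hayakawa and Fukai \cite{HF}
derived a non-rigorous mean-field theory with a random mean activity. These papers
report that different realizations of the same ensemble can behave in qualitatively
different ways; see also \cite{TGK}. We know of no theorem that says whether this
persists for the nonlinear system when first $t\to\infty$ and then $n\to\infty$, or
which types of behavior can occur.

We prove that it persists for all positive values of the parameters, and that every
$C^1$-robust type of finite-dimensional dynamics occurs. Suppose that the couplings and
the initial data are Gaussian and $\phi$ is a smooth sigmoid, and fix a flow on a closed
manifold. Theorem~\ref{thm:1} says that, with probability bounded below uniformly in
large $n$, the solution of the unconstrained system converges to a stable invariant
manifold which carries a slowed-down $C^1$ approximation of this flow. Nothing is
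trained or tuned. The motion is visible in the mean potential, and its amplitude and
time scale do not depend on $n$. In particular the network is chaotic with
non-vanishing probability even if $\kappa$ is far above the threshold of \cite{SCS}, and
it comes to rest with non-vanishing probability even if $\kappa$ is far below it.

The row constraint of \cite{RA,FST} prevents this for large $\kappa$ when there is no
input. It no longer does so once the neurons receive independent static inputs of any
positive variance. Theorem~\ref{thm:2} shows that then no rare matrix is needed: with
probability tending to one the matrix produces the given flow for a positive fraction of
the inputs. Two limitations should be kept in mind. Our lower bounds are not explicit
and may be very small. Also, for general parameters the attractors that we construct
lie where the mean potential is large and most neurons have a small gain.

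For networks with specially chosen weights, the realization of arbitrary dynamics is due
to Vakulenko \cite{Vak}, who developed a method of Pol\'a\v cik \cite{Pol}. Maass, Joshi
and Sontag \cite{MJS} showed that a designed scalar feedback lets a fixed circuit
simulate any scalar differential equation of the corresponding order. Here the feedback
is supplied by the disorder. As in \cite{HF}, we regard the coherent input $\eta$ as a
prescribed function. This reduces the network exactly to one equation with infinite
delay, $\eta(t)=aG_n(\hbox{past of }\eta)$. The main work is to prove that $G_n$
converges in law in a $C^1$ norm on infinite histories, and that the support of its
Gaussian limit is large. The idea of combining a large Gaussian support with structural
stability comes from the study of random waves and fields \cite{SW,EPR}.

\section{Notations and formulations of the results}

We study the system
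\begin{equation}\label{dyn}
\x'=-\kappa\x+(\J+a\M)\phi(\x)+\bb,\qquad \x\in\R^n,
\end{equation}
with $\kappa>0$ and $a>0$. The response function satisfies
\begin{equation}\label{phi}
\phi\in C^2(\R),\qquad |\phi'(x)|+|\phi''(x)|\le \frac{C}{1+x^2},\qquad
\phi(+\infty)\ne\phi(-\infty).
\end{equation}
Examples are $\tanh$, the logistic function and the error function. Fix $0<f<1$ and
$\sigma_I,\sigma_E>0$, and put
\begin{equation}\label{m}
(m_j,\sigma_j)=\left\{\begin{array}{ll}
(\mu_I/n^{1/2},\ \sigma_I),&j\le[fn],\\
(\mu_E/n^{1/2},\ \sigma_E),&j>[fn],\end{array}\right.
\qquad \mu_E=-\frac1{\mu_I}=\Big(\frac{[fn]}{n-[fn]}\Big)^{1/2}.
\end{equation}
With $\bu=(1,\dots,1)$ we have $(\m,\bu)=0$ and $(\m,\m)=1$. We set
\begin{equation}\label{M}
\M\x=(\m,\x)\bu,\qquad \sigma_*=f\sigma_I+(1-f)\sigma_E,\qquad
L=\max\{\sigma_I^{1/2},\sigma_E^{1/2}\}.
\end{equation}
In the {\it free ensemble} the $J_{ij}$ are independent centered Gaussian variables of
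variance $\sigma_j/n$. In the {\it constrained ensemble}, which is that of \cite{FST},
they are conditioned on $\J\bu=0$. In both cases
\begin{equation}\label{J}
\J=n^{-1/2}\Gamma\Sigma^{1/2},\qquad
\Sigma_{jl}=\delta_{jl}\sigma_j-(1-1_{\rm free})\frac{\sigma_j\sigma_l}{\sum_k\sigma_k},
\qquad \|\Sigma\|\le L^2,
\end{equation}
where $\Gamma$ has i.i.d.\ standard Gaussian entries, and $1_{\rm free}$ is $1$ in the
free ensemble and $0$ in the constrained one (cf.\ \cite[Lemma 1]{FST}). The inputs
$b_i$ are i.i.d.\ centered Gaussian variables of variance $\sigma_b\ge0$. The initial
conditions are
\begin{equation}\label{in}
x_i(0)=x_i^{\rm in}=c+\xi_i,
\end{equation}
where $c\in\R$ and the $\xi_i$ are i.i.d.\ centered Gaussian variables of variance
$\sigma_0>0$. The matrix, the inputs and the initial conditions are independent.

A {\it target} consists of a smooth compact connected manifold $\Mf$ without boundary, a
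$C^1$ vector field $Y$ on $\Mf$, a smooth function $H:\Mf\to\R$, and a trapping region
$U$. By the latter we mean either $\Mf$ itself or a nonempty compact domain with smooth
boundary on which $Y$ points strictly inwards. An equation on a ball of $\R^k$ whose
field points inwards on the boundary is included by taking $\Mf=S^k$. Distances in
$\R^n$ are Euclidean.

\begin{theorem}\label{thm:1}
Consider the system (\ref{dyn})--(\ref{in}), either in the free ensemble with
$\sigma_b\ge0$ or in the constrained ensemble with $\sigma_b>0$. Fix a target and
$\e>0$. There are $H_0\in\R$ and positive constants $p,\delta,\nu,r_*,C$, independent of
$n$, such that for all large $n$ the following holds with probability at least $p$.
There exist a $C^1$ embedding $\iota:\Mf\to\R^n$ and a vector field $\tilde Y$ with
$\|\tilde Y-Y\|_{C^1}<\e$ such that:
\begin{itemize}
\item[(i)] $\iota$ maps every solution of $y'=\delta\tilde Y(y)$ to a solution of
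(\ref{dyn});
\item[(ii)] every solution of (\ref{dyn}) that starts at a distance $r\le r_*$ from
$\iota(\Mf)$ satisfies
\[\dist(\x(t),\iota(\Mf))\le Cn^{1/2}re^{-\nu t},\qquad t\ge0;\]
\item[(iii)] the mean potential satisfies
$|n^{-1}(\iota(y),\bu)-H_0-H(y)|<\e$ for all $y\in\Mf$;
\item[(iv)] the solution with the initial conditions (\ref{in}) satisfies
$\dist(\x(t),\iota(U))\to0$ as $t\to\infty$.
\end{itemize}
If $\sigma_b>0$ and $\kappa>2L\sup|\phi'|$, one can take $H_0=0$.
\end{theorem}

\begin{theorem}\label{thm:2}
Consider the system (\ref{dyn})--(\ref{in}) in the constrained ensemble with
$\sigma_b>0$. Fix a target and $\e>0$. The constants of Theorem~\ref{thm:1} and events
${\cal E}_n$ on which (i)--(iv) hold can be chosen so that
\begin{equation}\label{quenched}
\lim_{n\to\infty}\Prob\big\{\,\Prob\{{\cal E}_n\,|\,\J\}\ge p\,\big\}=1 .
\end{equation}
\end{theorem}

By a hyperbolic attractor we mean a transitive, asymptotically stable, compact
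hyperbolic set; hyperbolic stable equilibria and cycles are included. We call a solution
{\it chaotic} if its time averages converge to an ergodic invariant measure of positive
entropy.

\begin{corollary}\label{cor:1}
Under the assumptions of Theorem~\ref{thm:1}, fix a hyperbolic attractor of a smooth
flow on a closed manifold. With probability bounded below for large $n$, the solution of
(\ref{dyn}), (\ref{in}) converges to a hyperbolic attractor which is orbit equivalent to
it. The probabilities that the solution converges to an equilibrium, that it converges
to a limit cycle, and that it is chaotic all stay away from $0$ and from $1$ as
$n\to\infty$.
\end{corollary}

The Hilbert--Schmidt norm of $\J$ is of order $n^{1/2}$. The next statement says that a
relative change of order $1/n$ gives a typical free network any prescribed dynamics.

\begin{corollary}\label{cor:2}
Consider the free ensemble with $\bb=0$, and fix a target and $\e>0$. There is $C$ such
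that for large $n$ and all $s>0$, with probability at least $1-e^{-s^2/2}$, the
assertions (i)--(iii) hold for some matrix $\tilde\J$ with
$\|\tilde\J-\J\|_{HS}\le L(C+s)n^{-1/2}$.
\end{corollary}

\begin{remark}\label{rem:1}
The two excluded cases cannot be added to Theorem~\ref{thm:1}. Let
$\kappa>2L\sup|\phi'|$, so that $\kappa>\|\J\|\sup|\phi'|$ with probability tending to
one. If $a=0$, the flow is a contraction. If $\J\bu=0$ and $\bb=0$, write
$\x=\bar x\bu+\y$ with $(\y,\bu)=0$. Then $\phi(\x)$ may be replaced in (\ref{dyn}) by
$\phi(\x)-\phi(\bar x)\bu$, which gives $(\y,\y')\le-(\kappa-\|\J\|\sup|\phi'|)|\y|^2$.
Hence $\y\to0$, and then $\x\to0$.
\end{remark}

\section{Proofs}

We write $|\w|$ for the Euclidean norm and $\|\w\|_q=(n^{-1}\sum|w_i|^q)^{1/q}$. Vectors
are multiplied coordinatewise. Constants $C$ do not depend on $n$. The change
$\x\to-\x$, $\phi(x)\to-\phi(-x)$ allows us to assume $\phi(+\infty)\ne0$. We speak of
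{\it case A} if $\sigma_b>0$ and $\kappa>2L\sup|\phi'|$, and of {\it case B} otherwise.

The system (\ref{dyn}) is the driven system
\begin{equation}\label{driven}
\x'=-\kappa\x+\J\phi(\x)+\bb+\eta(t)\bu,
\end{equation}
closed by the relation $\eta=a(\m,\phi(\x))$. Lemmas \ref{lem:1}--\ref{lem:6} deal with
(\ref{driven}) for prescribed $\eta$.

Fix $L_1>2L$, with $L_1\sup|\phi'|<\kappa$ in case A, and a small $\theta>0$. Let
$\Omega_n$ be the event that $\|\J\|\le L_1$, $\|\bb\|_2\le1+\sigma_b^{1/2}$,
$\|\xi\|_2\le1+\sigma_0^{1/2}$, and every submatrix of $\J$ with at most $\theta n$ rows
and at most $\theta n$ columns has norm at most $\theta^{1/3}$. The norm of a
$k\times l$ standard Gaussian matrix exceeds $\sqrt k+\sqrt l+s$ with probability at
most $e^{-s^2/2}$ \cite{DS}. By (\ref{J}), the condition on submatrices therefore fails
with probability at most $\exp\{2n\theta\log(e/\theta)-n\theta^{2/3}/(8L^2)\}$. Thus
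$\Prob\{\Omega_n\}\to1$ if $\theta$ is small.

Put $C_0=2+\sigma_0^{1/2}+\kappa^{-1}(1+\sigma_b^{1/2}+L_1(1+\sup|\phi|))$. In case B we
call a path on an interval with left end $t_0\ge-\infty$ {\it regular} if
\[
\x(t)=z(t)\bu+\y(t),\qquad z(t)\ge z_*,\quad \|\y(t)\|_2\le C_0
\qquad\hbox{for } t\ge t_0+1,
\]
where $z_*$ is a large constant. In case A every path is called regular.

\begin{lemma}\label{lem:1}
For small $\theta$ and large $z_*$ there is $\lambda_0\in(0,\kappa/2]$ such that the
following holds on $\Omega_n$. If $\x,\tilde\x$ are regular paths and $\D(t)$ is the
diagonal matrix with entries $\int_0^1\phi'(sx_i(t)+(1-s)\tilde x_i(t))ds$, then every
solution of $\bv'=(-\kappa+\J\D(t))\bv$ satisfies
\[\|\bv(t)\|_2\le Ce^{-\lambda_0(t-s)}\|\bv(s)\|_2,\qquad t\ge s.\]
\end{lemma}

{\bf Proof of Lemma \ref{lem:1}.} In case A we have $\|\J\D\|\le L_1\sup|\phi'|<\kappa$.
In case B let $t,t'\ge t_0+1$. For large $z_*$, Chebyshev's inequality and (\ref{phi})
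show that at most $\theta n$ entries of $\D(t)$ exceed $\theta$ in modulus. Hence
\[
\|\J\D(t)\J\D(t')\|\le L_1\big(2\theta L_1\sup|\phi'|+\theta^{1/3}\sup|\phi'|^2\big)
\le\kappa^2/4
\]
for small $\theta$. A product of $k$ factors $\J\D(t_j)$ thus has norm at most
$C(\kappa/2)^k$, and the series of iterated integrals for $\bv$ gives the bound with
$\lambda_0=\kappa/2$. The interval $[t_0,t_0+1]$ contributes a constant factor.\fin

We also take $z_*$ so large that
\begin{equation}\label{sign}
|E\{\phi(z+y)\}-\phi(+\infty)|\le|\phi(+\infty)|/2\qquad
\hbox{if } z\ge z_*,\ E\{y^2\}\le C_0^2 .
\end{equation}
Fix a compact interval $\I$ of positive length. In case A it is arbitrary, and in case B
we require $(1-e^{-\kappa})\kappa^{-1}\min\I\ge z_*+|c|$. Let $\cal Z$ be the set of
pairs $\zeta=(\eta,T)$, where $\eta:(-\infty,0]\to\I$ is measurable and
$0\le T\le\infty$. Let $\cal P$ be the set of $\pi=(\zeta,\tau)$ with $0\le\tau\le T$.
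With the weak-$*$ topology on $\eta$, both sets are compact and metrizable. We write
$\eta_t=\eta(t+\cdot)$, and $\zeta_t=(\eta_t,T+t)$ for $-T\le t\le0$.

Put $\lambda=\lambda_0/6$. Let $\B$ be the space of $F\in C({\cal Z})$ that have a kernel
$\partial F$, with $e^{\lambda\tau}\partial F(\zeta,\tau)$ continuous on $\cal P$ and
zero at $\tau=\infty$, such that
\begin{equation}\label{kernel}
F(\tilde\eta,T)-F(\eta,T)=\int_0^1ds\int_0^Td\tau\,
\partial F(s\tilde\eta+(1-s)\eta,T,\tau)\,(\tilde\eta-\eta)(-\tau).
\end{equation}
With the norm $\|F\|=\sup|F|+\sup e^{\lambda\tau}|\partial F|$, it is a separable Banach
algebra, and composition with a $C^1$ function is a continuous map of $\B$ into itself.
It contains $1$, $e^{-\kappa T}$ and the function $z$ below, and the operator $\K$ is
bounded on it:
\begin{equation}\label{zK}
z(\zeta)=ce^{-\kappa T}+\int_{-T}^0e^{\kappa t}\eta(t)dt,\qquad
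(\K F)(\zeta)=\int_{-T}^0e^{\kappa t}F(\zeta_t)dt .
\end{equation}

For $T<\infty$ let $\x^\zeta(t)$ solve (\ref{driven}) with $\x^\zeta(-T)=\x^{\rm in}$,
and let $\bv^\pi(t)$ solve
\begin{equation}\label{tangent}
\bv'=-\kappa\bv+\J(\phi'(\x^\zeta)\bv),\qquad \bv(-\tau)=\bu .
\end{equation}
Put $\x(\zeta)=\x^\zeta(0)$. On $\Omega_n$ the paths $\x^\zeta$ are regular, so
Lemma~\ref{lem:1} gives
\begin{equation}\label{fade}
\|\x(\eta,T)-\x(\eta,T')\|_2\le Ce^{-\lambda_0\min(T,T')},\qquad
\|\bv^\pi(0)\|_2\le Ce^{-\lambda_0\tau}.
\end{equation}
Both functions therefore extend continuously to $T=\infty$ and $\tau=\infty$. For
$T=\infty$ the path $\x^\zeta$ is the unique bounded solution of (\ref{driven}). It
follows that $x_i\in\B$, with $\partial x_i(\pi)=v_i^\pi(0)$. Define the random elements
\begin{equation}\label{Gn}
G_n=(\m,\phi(\x)),\qquad \Xi_i=(\J\phi(\x))_i,\qquad\hbox{so that}\quad
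x_i=z+\xi_ie^{-\kappa T}+\K(b_i+\Xi_i).
\end{equation}
Outside $\Omega_n$ we set $G_n=\Xi_i=0$ and define $x_i$ by the last formula.

The direct bound on $G_n$ is of order $n^{1/2}$. To improve it we use two facts, the
first of which is the conditioning technique of Bolthausen \cite{Bol}.

\begin{lemma}\label{lem:2}
(i) Let each of the vectors $\w_k$, $k\le N$, be a measurable function of
$\J\w_1,\dots,\J\w_{k-1}$ and of some data independent of $\J$. On an enlarged
probability space there are i.i.d.\ standard Gaussian vectors $\g_1,\dots,\g_N$,
independent of the data, and random coefficients $\beta_{kj}$, with $\beta_{kk}\ge0$ and
$\beta_{kj}=0$ for $j>k$, such that
\begin{equation}\label{chol}
\J\w_k=\sum_{j\le k}\beta_{kj}\g_j,\qquad
\sum_j\beta_{kj}\beta_{k'j}=n^{-1}(\w_k,\Sigma\w_{k'}).
\end{equation}
In particular, for $\w$ in the span of the $\w_k$, the vector $\J\w$ is a combination of
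the $\g_j$ whose coefficient vector has length at most $L\|\w\|_2$.

(ii) If $\w$ has i.i.d.\ coordinates, then
$\Prob\{|(\m,\w)|>s\|\w\|_2\}\le2e^{-s^2/C}$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:2}.} (i) Orthonormalize the vectors
$n^{-1/2}\Sigma^{1/2}\w_k$ in turn. If step $k$ gives a new unit vector ${\bf e}_k$, put
$\g_k=\Gamma{\bf e}_k$. Otherwise take for $\g_k$ a new independent Gaussian vector and
give it zero coefficients. By induction, given the data and $\g_1,\dots,\g_{k-1}$, the
vector ${\bf e}_k$ is known, and $\Gamma$ is still standard Gaussian on the orthogonal
complement of the previous ${\bf e}_j$. So $\g_k$ is standard and independent of the past.

(ii) Condition on the unordered coordinates. Then $(\m,\w)$ has the law of
\[(\mu_I-\mu_E)n^{-1/2}\sum_iw_i(1_{i\in S}-[fn]/n),\]
where $S$ is a uniform subset of size $[fn]$. The indicators are negatively associated
\cite{JP}. Hence the Laplace transform of the sum over positive $w_i$ is at most its
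value for independent indicators, and the same holds for negative $w_i$. Hoeffding's
lemma and the Cauchy--Schwarz inequality give the claim.\fin

We now approximate (\ref{driven}) and (\ref{tangent}) by schemes that multiply by $\J$
finitely many times. For $l\ge1$ let $h=2^{-l}$, and let $\underline t$ denote $t$
rounded down to a multiple of $h$. Given $\pi$, let $T_l$ and $\tau_l$ be $\min(T,l^2)$
and $\min(\tau,l^2)$ rounded down in this way. On each grid interval in $[-T_l,0]$ let
$\eta_l$ be the average of $\eta$, rounded to a fixed $h$-net of $\I$ with at most $C/h$
points. The {\it label} $(\eta_l,T_l,\tau_l)$ takes at most $e^{CN_l}$ values, where
$N_l=l^32^l$. For each label we solve
\begin{equation}\label{scheme}
\begin{array}{ll}
\x_l'=-\kappa\x_l+\J\big(\phi(\x_l(\underline t))+h{\bf s}_{\underline t}\big)
+\bb+\eta_l(t)\bu,\qquad&\x_l(-T_l)=\x^{\rm in},\\[3pt]
\bv_l'=-\kappa\bv_l+\J\big(\phi'(\x_l(\underline t))\bv_l(\underline t)\big),&
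\bv_l(-\tau_l)=\bu .
\end{array}
\end{equation}
The ${\bf s}_{\underline t}$ are vectors of independent random signs, drawn anew for
each level, label and grid point. As in \cite{BMN}, their role is to keep the limiting
Gram matrices nondegenerate. Let $\w^\pi$ stand for either of the vectors
$\phi(\x^\zeta(0))$ and $\phi'(\x^\zeta(0))\bv^\pi(0)$, and let $\w_l^\pi$ be the
corresponding vector computed from (\ref{scheme}). Put
\[A=\sup_\pi\|\bv^\pi(0)\|_8 .\]
On $\Omega_n$ we have $1\le A<\infty$ by (\ref{fade}). Shifting time shows that
$\|\bv^\pi(t)\|_8\le A$ for all $t\in[-\tau,0]$.

\begin{lemma}\label{lem:3}
On $\Omega_n$, for all $\pi$ and $l$,
\[
\|\x^\zeta(0)-\x_l(0)\|_2\le Ch,\qquad \sup_t\|\bv_l(t)\|_2\le C,\qquad
\|\w^\pi-\w^\pi_l\|_2\le CAh^{3/4}.
\]
\end{lemma}

{\bf Proof of Lemma \ref{lem:3}.} The path $\x_l(\underline t)$ is regular, and
$\|\x_l(t)-\x_l(\underline t)\|_2\le Ch$. The function
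$\psi(t)=\int_{-T_l}^te^{-\kappa(t-s)}(\eta-\eta_l)ds$ is $O(h)$. The difference
${\bf d}=\x^\zeta-\x_l-\psi\bu$ satisfies
\[{\bf d}'=(-\kappa+\J\D){\bf d}+\J\D\big(\psi\bu+\x_l(t)-\x_l(\underline t)\big),\]
with $\D$ as in Lemma~\ref{lem:1}. Its value at $-T_l$ has norm $O(h)$ if $T\le l^2$,
and $O(1)$ otherwise. Hence, for $-T_l\le t\le0$,
\begin{equation}\label{xerr}
\|\x^\zeta(t)-\x_l(\underline t)\|_2\le C(h+e^{-\lambda_0(t+l^2)})\le Che^{\lambda_0|t|}.
\end{equation}
Let $\D_l(t)$ be the diagonal matrix of $\phi'(\x_l(\underline t))$. Then
$\bv_l'=(-\kappa+\J\D_l)\bv_l+\J\D_l(\bv_l(\underline t)-\bv_l(t))$, so
$\sup\|\bv_l\|_2\le C+Ch\sup\|\bv_l\|_2$. This gives the second bound for large $l$, and
for the finitely many other $l$ it is evident. Next,
\[
(\bv^\pi-\bv_l)'=(-\kappa+\J\D_l)(\bv^\pi-\bv_l)
+\J\big(\phi'(\x^\zeta)\bv^\pi-\D_l\bv^\pi\big)+\J\D_l(\bv_l(t)-\bv_l(\underline t)).
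\]
We use $\|\y\bv\|_2\le\|\y\|_{8/3}\|\bv\|_8\le\|\y\|_\infty^{1/4}\|\y\|_2^{3/4}\|\bv\|_8$
and (\ref{xerr}) to get
\begin{equation}\label{holder}
\|\phi'(\x^\zeta(t))\bv^\pi(t)-\D_l(t)\bv^\pi(t)\|_2\le CAh^{3/4}e^{3\lambda_0|t|/4}.
\end{equation}
The value of $\bv^\pi-\bv_l$ at $-\tau_l$ has norm $O(h)$ if $\tau\le l^2$, and $O(1)$
otherwise. So Lemma~\ref{lem:1} gives $\|\bv^\pi(0)-\bv_l(0)\|_2\le CAh^{3/4}$. Together
with (\ref{xerr}) and (\ref{holder}) at $t=0$, this proves the last bound.\fin

Let $\cal C$ be the set of $F\in\B$ such that $|F|\le1$,
$|\partial F|\le e^{-\lambda_0\tau/5}$, and, for each $l$, both $F$ and $\partial F$
oscillate by at most $2^{-l/5}$ on every set of $\pi$ with a common label of level $l$.
There are finitely many labels at each level and $\lambda<\lambda_0/5$, so $\cal C$ is
compact in $\B$.

\begin{lemma}\label{lem:4}
There are a tight sequence of random variables $K_n$ and random variables
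$\Lambda_i\ge1$ with $E\{\Lambda_i^8\}\le C$ such that $G_n\in K_n{\cal C}$ and
$\Xi_i\in K_n\Lambda_i{\cal C}$ for all $i$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:4}.} Fix $l$, a label of level $l$ and a label of level
$l+1$. Apply Lemma~\ref{lem:2}(i) to all the vectors multiplied by $\J$ in the two
schemes, followed by the vectors $\w_l^\pi$ and $\w_{l+1}^\pi$. There are $N\le CN_l$ of
them. The rows
\[\gamma_i=(1,b_i,\xi_i,g_{1i},\dots,g_{Ni}),\qquad i=1,\dots,n,\]
are i.i.d. Let $\Lambda_i=1+\sup|\gamma_i|N_l^{-1/2}$, with the supremum over all $l$
and all pairs of labels. For large $s$ a union bound gives
$\Prob\{\Lambda_i>s\}\le\sum_le^{CN_l-s^2N_l/C}$, so $E\{\Lambda_i^8\}\le C$.

Let $\w$ be $\w_l^\pi$ or $\w_{l+1}^\pi-\w_l^\pi$. Lemma~\ref{lem:2}(i) gives
\begin{equation}\label{Jw}
|(\J\w)_i|\le L\Lambda_iN_l^{1/2}\|\w\|_2\le L\Lambda_i\,l^22^{l/2}\|\w\|_2 .
\end{equation}
We claim that on $\Omega_n$, for all $l$ and $\pi$ and with a tight sequence $K_n'$,
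\begin{equation}\label{mw}
|(\m,\w)|\le K'_n\,l^22^{l/2}(\|\w\|_2+2^{-l}).
\end{equation}
By the integral form of (\ref{scheme}) and Lemmas \ref{lem:2} and \ref{lem:3}, each of
$\x_l(0),\bv_l(0),\x_{l+1}(0),\bv_{l+1}(0)$ has coordinates $(\vartheta_k,\gamma_i)$,
$k=1,\dots,4$, with random vectors $|\vartheta_k|\le C$. So $\w$ belongs to one of four
families $\w_\vartheta=(F_\vartheta(\gamma_i))_{i\le n}$, where $F_\vartheta$ is a
non-random function and $\vartheta$ ranges over a ball of radius $C$ and dimension at
most $CN_l$. Moreover
$|F_\vartheta(\gamma)-F_{\vartheta'}(\gamma)|\le C|\gamma|^2|\vartheta-\vartheta'|$, so
\begin{equation}\label{lip}
\|\w_\vartheta-\w_{\vartheta'}\|_2\le CN_l\|\Lambda\|_4^2|\vartheta-\vartheta'| .
\end{equation}
For $j\ge3l$ take a $2^{-j}$-net of the ball with at most $e^{CjN_l}$ points. Apply
Lemma~\ref{lem:2}(ii), with $s(jN_l)^{1/2}$ in place of $s$, to $\w_\vartheta$ for
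$\vartheta$ in the $j$th net, and to $\w_\vartheta-\w_{\vartheta'}$ for
$\vartheta,\vartheta'$ in the $j$th and $(j+1)$st nets. The probability of a failure for
some level, labels and net points is at most $\sum_l\sum_{j\ge3l}e^{CjN_l-s^2jN_l/C}$.
This tends to zero as $s\to\infty$, uniformly in $n$. If there is no failure, we
approximate an arbitrary $\vartheta$ by its nearest net points and obtain from
(\ref{lip})
\[
|(\m,\w_\vartheta)|\le Cs(lN_l)^{1/2}\|\w_\vartheta\|_2
+Cs\|\Lambda\|_4^2\sum_{j\ge3l}(jN_l)^{1/2}N_l2^{-j}.
\]
Since $N_l2^{-3l}\le C2^{-l}$, this proves (\ref{mw}).

Now we sum (\ref{Jw}) over the levels from $l$ on and use Lemma~\ref{lem:3} together
with $\sum_{j\ge l}j^22^{-j/4}\le C2^{-l/5}$. This gives
$|(\J\w^\pi)_i|\le C\Lambda_i(l^22^{l/2}+A2^{-l/5})$ for all $\pi$ and $l$. The integral
form of (\ref{tangent}) then yields
\[A\le1+C\|\Lambda\|_8(l^22^{l/2}+A2^{-l/5}).\]
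Choose the first $l$ for which $C\|\Lambda\|_82^{-l/5}\le1/2$. Since $A$ is finite, it
is bounded on $\Omega_n$ by an increasing function of $\|\Lambda\|_8$, and so it is tight.

Finally let ${\cal L}(\w)$ be $(\m,\w)$ or $\Lambda_i^{-1}(\J\w)_i$. The two choices of
$\w^\pi$ give the values and the kernel of $G_n$ or $\Lambda_i^{-1}\Xi_i$. The same
summation shows that $|{\cal L}(\w^\pi)|\le K_n''$ and
$|{\cal L}(\w^\pi-\w_l^\pi)|\le K_n''2^{-l/5}$ with $K_n''$ tight. This bounds the
oscillations, because $\w_l^\pi$ depends only on the label. For the kernel at large
$\tau$, take the largest $l$ with $2^{-l}\ge e^{-\lambda_0\tau}$. Then
$\|\w_l^\pi\|_2\le CA2^{-3l/4}$ by (\ref{fade}) and Lemma~\ref{lem:3}. By (\ref{Jw}) and
(\ref{mw}), $|{\cal L}(\w^\pi)|$ is at most a tight multiple of
$2^{-l/5}\le Ce^{-\lambda_0\tau/5}$.\fin

\begin{lemma}\label{lem:5}
There are centered Gaussian elements $G$ and $\Xi$ of $\B$ with the following
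properties. Let $b,\xi$ be distributed as $b_1,\xi_1$, with $b,\xi,\Xi$ independent, and
put
\[X=z+\xi e^{-\kappa T}+\K(b+\Xi),\qquad \bar\phi=E\{\phi(X)\}.\]
Then
\begin{equation}\label{cov}
\begin{array}{l}
E\{G(\zeta)G(\zeta')\}=\Cov\big(\phi(X(\zeta)),\phi(X(\zeta'))\big),\\[3pt]
E\{\Xi(\zeta)\Xi(\zeta')\}=\sigma_*\big(E\{G(\zeta)G(\zeta')\}
+1_{\rm free}\,\bar\phi(\zeta)\bar\phi(\zeta')\big).
\end{array}
\end{equation}
As $n\to\infty$, $G_n$ converges in law to $G$ in $\B$. In probability, the empirical
measure of $x_1,\dots,x_n\in\B$ converges weakly to the law of $X$, and
$n^{-1}\sum x_i\to z$ in $\B$.

In the constrained ensemble, let $\tilde G_n$ be built from the same $\J$ and an
independent copy of $(\bb,\x^{\rm in})$. Then $(G_n,\tilde G_n)$ converges in law to two
independent copies of $G$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:5}.} By Lemma~\ref{lem:4}, both $G_n$ and the empirical
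measure of $(b_i,\xi_i,\Xi_i)$ are tight. Countably many evaluations separate the points
of $\B$, so it suffices to find the limits at finitely many points $\zeta$.

Fix these points and $l$, and run the first scheme (\ref{scheme}) for their distinct
labels. Let $\w_1,\dots,\w_N$ be the vectors $\phi(\x_l(t))+h{\bf s}_t$ at all grid
points, including $t=0$, and apply Lemma~\ref{lem:2}(i). Here $N$ does not depend on $n$.
We have
\[w_{ki}=\phi((\vartheta_k,\gamma_i))+hs_{ki},\]
where $\vartheta_k$ is a fixed affine function of the $\beta_{k'j}$ with $k'<k$. Suppose
that $\vartheta_1,\dots,\vartheta_k$ converge in probability to constants
$\vartheta_j^*$, and put $X_j=(\vartheta_j^*,\gamma_1)$. The law of large numbers in
each of the two populations and (\ref{J}) give, for $j,j'\le k$,
\begin{equation}\label{gram}
n^{-1}(\w_j,\Sigma\w_{j'})\to\sigma_*\Big(\Cov(\phi(X_j),\phi(X_{j'}))
+1_{\rm free}E\{\phi(X_j)\}E\{\phi(X_{j'})\}+h^2\delta_{jj'}\Big).
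\end{equation}
The limit is positive definite, so the Cholesky factor $\beta$ converges, and hence so
does $\vartheta_{k+1}$. By induction all the coefficients converge. The empirical law of
$(b_i,\xi_i,(\J\w_k)_i,\,k\le N)$ therefore converges to a centered Gaussian law, in
which the last $N$ variables are independent of the first two and have covariance
(\ref{gram}).

The chaining argument of Lemma~\ref{lem:4}, now in a fixed dimension, shows that the
processes $\vartheta\mapsto\sum_im_i\phi((\vartheta,\gamma_i))$ are equicontinuous in
probability. So we may replace $\vartheta_k$ by $\vartheta_k^*$ in these sums. Since
$\sum m_i=0$, $\sum m_i^2=1$ and $\max|m_i|\to0$, the Lindeberg theorem shows that they
converge jointly to centered Gaussian variables with covariance
$\Cov(\phi(X_k),\phi(X_{k'}))$.

Let $l\to\infty$. By Lemma~\ref{lem:3}, the errors in $\x$ and $\J\phi(\x)$ are $O(h)$ in
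the norm $\|\cdot\|_2$. By the proof of Lemma~\ref{lem:4}, the error in $G_n$ is at most
$K_n''2^{-l/5}$. So the limits in $n$ and $l$ can be interchanged. The limiting laws are
non-random, centered Gaussian, and satisfy (\ref{cov}). The assertion on the empirical
measure of the $x_i$ follows from (\ref{Gn}). Their mean converges to $E\{X\}=z$ because
$n^{-1}\sum\|x_i\|^2$ is tight.

For the last assertion, run the schemes of the two copies together, adding the new input
and initial value to $\gamma_i$. Suppose that the limiting Gaussian variables obtained so
far for one copy are independent of those for the other. Since $1_{\rm free}=0$, the
limit (\ref{gram}) vanishes when $j$ and $j'$ belong to different copies, so the
independence is preserved at the next step. The limiting cross-covariance of $G_n$ and
$\tilde G_n$ is therefore zero.\fin

The support of a centered Gaussian measure on a separable Banach space is a closed
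subspace, namely the common kernel of the continuous linear functionals that vanish
almost surely \cite{Bog}. Let $S_G$ and $S$ be the supports of $G$ and of $X-z$. For
real $\alpha_1,\alpha_2,\dots$ define
\begin{equation}\label{zj}
z_1=z+\alpha_1e^{-\kappa T},\qquad z_{j+1}=\K z_j+\alpha_{j+1}e^{-\kappa T}.
\end{equation}

\begin{lemma}\label{lem:6}
Under the assumptions of Theorem~\ref{thm:1}, the functions $z$, $z_1$ and $z+z_j$,
$j\ge2$, lie in the support of $X$. For every $d$ and every $\Psi\in C^1(\R^d)$ we have
$\Psi(z_1,\dots,z_d)\in S_G$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:6}.} By (\ref{cov}), $\Xi$ has the law of
$\sigma_*^{1/2}(G+1_{\rm free}\,g\bar\phi)$, where $g$ is an independent standard
Gaussian variable. Hence
\begin{equation}\label{incl}
e^{-\kappa T}\in S,\qquad \K S_G\subset S,
\end{equation}
and also $\K1\in S$ if $\sigma_b>0$, and $\K\bar\phi\in S$ in the free ensemble.

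The covariance operators of $G$ and $\phi(X)$ agree on the evaluations, which separate
points, so they coincide. Let $\ell\in\B^*$ vanish on $S_G$. Then $\ell(\phi(X))$ has zero
variance, and by continuity
\begin{equation}\label{const}
\ell(\phi(z+s))\ \hbox{ does not depend on } s\in S .
\end{equation}

We first show that $1\in S$. Since $1=e^{-\kappa T}+\kappa\K1$, this is clear if
$\sigma_b>0$. Otherwise we are in the free ensemble and in case B. We have
$E\{(X-z)^2(\zeta)\}\le C_0^2$, so (\ref{sign}) gives $\bar\phi/\phi(+\infty)\ge1/2$ for
$T\ge1$. Hence, for large $C$, the element $s=\K\bar\phi/\phi(+\infty)+Ce^{-\kappa T}$ of
$S$ is bounded below by a positive constant. By (\ref{phi}),
$\phi(z\pm ts)\to\phi(\pm\infty)$ in $\B$ as $t\to+\infty$. The two limits differ, so
(\ref{const}) gives $\ell(1)=0$. Thus $1\in S_G$, so $\K1\in S$, and again $1\in S$.

Let $F=z+s$ with $s\in S$. We may now differentiate (\ref{const}) along the constants,
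and we get $\ell(\phi'(F+y))=0$ for all $y\in\R$. By (\ref{phi}), $\|\phi'(F+y)\|$ is
integrable in $y$. Taking the Fourier transform, we find
\[\ell(e^{i\omega F})\int e^{-i\omega y}\phi'(y)dy=0,\qquad \omega\in\R .\]
The integral equals $\phi(+\infty)-\phi(-\infty)\ne0$ at $\omega=0$. Expanding in
$\omega$ we obtain $\ell((z+s)^k)=0$ for all $k\ge0$ and $s\in S$. Take $s=\sum t_js_j$
and compare the coefficients of the monomials in the $t_j$. We conclude that $S_G$
contains the algebra generated by $z$ and $S$.

By (\ref{incl}), $z_1\in z+S\subset S_G$. If $z_j\in S_G$, then
$z_{j+1}\in S\subset S_G$. So $S_G$ contains all polynomials in the $z_j$. It remains to
approximate $\Psi$ by polynomials in $C^1$ on a compact set.\fin

The next lemma reduces an arbitrary flow to one scalar equation of high order. It
combines the derivative coordinates of Takens \cite{Tak} with stabilization by a weighted
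Gramian \cite{Che}. We call a compact invariant manifold {\it normally attracting} if,
for some $\alpha>\alpha_0\ge0$, the linearized flow has norm at most $Ce^{\alpha_0|t|}$
on the tangent bundle, and at most $Ce^{-\alpha t}$, $t\ge0$, on the quotient normal
bundle.

\begin{lemma}\label{lem:7}
Let $d=2\dim\Mf+1$. Arbitrarily $C^1$-close to a given vector field and a given smooth
function on $\Mf$ there are a smooth field $Y_0$ and a smooth function $H_1$ with the
following property. The map $\iota_0=(H_1,Y_0H_1,\dots,Y_0^{d-1}H_1)$ is an embedding.
For some smooth function $\Psi$ it carries $Y_0$ to the field
\[V(q)=(q_2,\dots,q_d,\Psi(q))\]
on $\R^d$, and $\Mf_0=\iota_0(\Mf)$ is normally attracting for $V$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:7}.} Choose $Y_0$ with finitely many zeros, each with simple
eigenvalues. Embed $\Mf$ in a Euclidean space, and add to the given function a polynomial
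of degree at most $2d+1$. Such polynomials realize arbitrary $d$-jets at any two points.
Let $Y_0(y)\ne0$, $y'\ne y$, and let $v$ be a unit tangent vector at $y$. In flow box
coordinates one sees that $\iota_0(y)-\iota_0(y')$ and $D\iota_0(y)v$ are affine
functions of the polynomial, each of which maps onto $\R^d$. The sets of such $(y,y')$
and $(y,v)$ have dimension less than $d$. By Sard's theorem, for almost every polynomial
neither expression vanishes anywhere. At the zeros of $Y_0$ it suffices that $H_1$ take
distinct values and that $dH_1$ be a cyclic covector of $DY_0$. This also holds for
almost every polynomial. So $\iota_0$ is an embedding.

Extend $Y_0^dH_1$ from $\Mf_0$ to a smooth function $\Psi_0$. With $\Psi=\Psi_0$ the
manifold $\Mf_0$ is invariant and carries $Y_0$. Let $\Phi_t$ be the induced linear flow
on the bundle $\R^d/T\Mf_0$, and let $\bar e$ be the class of the last basis vector
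$e_d$. Along an orbit $q(t)$ put $w_t=\Phi_t^{-1}\bar e(q(t))$ and
\[{\cal W}_t=\int_t^{t+1}e^{-2\alpha(s-t)}\,w_s\otimes w_s\,ds .\]
Then ${\cal W}_0$ defines a smooth tensor ${\cal W}(q(0))$ on $\Mf_0$, and ${\cal W}_t$
is its value at $q(t)$ transported by $\Phi_t^{-1}$. It is positive definite. Indeed, a
covector that annihilates $w_s$ for $0\le s\le1$ gives a solution of the adjoint system
$\psi_j'=-\psi_{j-1}-\psi_d\,\partial_j\Psi_0$, where $\psi_0=0$, with $\psi_d\equiv0$.
Then $\psi_{d-1},\dots,\psi_1$ vanish in turn.

Put $\Psi=\Psi_0+\Psi_1$, where $\Psi_1=0$ and $d\Psi_1=-{\cal W}^{-1}\bar e$ on $\Mf_0$.
The flow on $\Mf_0$ does not change. In the frame given by $\Phi_t$, the new normal
variational equation is $v'=-\langle\psi,w_t\rangle w_t$ with $\psi={\cal W}_t^{-1}v$.
Since ${\cal W}_t'\ge2\alpha{\cal W}_t-w_t\otimes w_t$,
\[
\frac d{dt}\langle{\cal W}_t^{-1}v,v\rangle
=-2\langle\psi,w_t\rangle^2-\langle\psi,{\cal W}_t'\psi\rangle
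\le-2\alpha\langle{\cal W}_t^{-1}v,v\rangle .
\]
So the normal bundle contracts at the rate $\alpha$, which is arbitrary.\fin

We will use the persistence theorem of Fenichel \cite{Fen} in the following form. Let
${\rm pr}$ be a smooth tubular projection onto $\Mf_0\cong\Mf$. Every $C^1$ field
sufficiently $C^1$-close to $V$ has an invariant manifold $\iota_1(\Mf)$, where $\iota_1$
is $C^1$, ${\rm pr}\circ\iota_1$ is the identity, and $\iota_1\to\iota_0$ in $C^1$ as the
field tends to $V$. Moreover, the time $t_1$ map of the field reduces the distance to
$\iota_1(\Mf)$ at least by half in a neighborhood of $\Mf_0$, where $t_1$ and the
neighborhood do not depend on the field. The last assertion follows by choosing $t_1$ so
that the unperturbed normal contraction is at most $1/4$, and using the $C^1$ closeness
of the maps and of the manifolds.

\medskip

{\bf Proof of Theorem \ref{thm:1}.} We may assume that $\e<1$ and that all fields
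$\e$-close to $Y$ point strictly inwards on $\partial U$. Put
\[\I=\kappa\,[H_0+\min H-2,\ H_0+\max H+2],\]
with $H_0=0$ in case A and $H_0$ large enough in case B. Apply Lemma~\ref{lem:7} to $Y$
and $H_0+H$ with accuracy $\e/4$. Let $O$ be a bounded open neighborhood of $\Mf_0$ on
which $q_1$ is within distance $1$ of the range of $H_0+H$. Let ${\cal A}$ be the image
under $\iota_0$ of the maximal $Y_0$-invariant subset of $U$. It is asymptotically stable
in $\Mf_0$, and so in $\R^d$, since $\Mf_0$ is asymptotically stable. Fix
$q^{\rm in}\in{\cal A}$.

Along a history the functions (\ref{zj}) satisfy the stable linear system
\begin{equation}\label{chain}
z_1'=-\kappa z_1+\eta,\qquad z_{j+1}'=-\kappa z_{j+1}+z_j,\quad j<d .
\end{equation}
Introduce the coordinates $q_j=\kappa^{d-1}\delta^{1-j}z_d^{(j-1)}$, $j\le d$, where the
time derivatives are computed from (\ref{chain}). This is an invertible linear change of
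$(z_1,\dots,z_d)$. Applied to the functions (\ref{zj}), it defines $Q\in\B^d$. We choose
the $\alpha_j$ so that $Q(\eta,0)=q^{\rm in}$. Since $(d/dt+\kappa)^dz_d=\eta$, the system
(\ref{chain}) becomes
\begin{equation}\label{q}
q'=\delta V(q)+(\eta-P(q))\,e_*,\qquad e_*=(\kappa/\delta)^{d-1}e_d,
\end{equation}
where
\[P(q)=\sum_{j=0}^{d-1}\binom dj\kappa^{1-j}\delta^jq_{j+1}+\kappa^{1-d}\delta^d\Psi(q).\]
On $O$, both $P-\kappa q_1$ and $z_1-q_1$ are bounded by a constant times $\delta$. Change
$V$ outside $O$ so that it has compact support. Then fix $\delta$ so small that
$\delta\,{\rm Lip}\,V\le\lambda/8$, that $P(\bar O)$ lies in the interior of $\I$, and that
$|z_1-q_1|<\e/4$ on $O$. Finally change $P$ outside $O$ so that it is smooth, constant
outside a compact set, and takes values in the interior of $\I$. Equation (\ref{q})
remains equivalent to (\ref{chain}) in $O$. None of these choices depends on $n$.

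\begin{lemma}\label{lem:8}
There is $\e_0>0$, independent of $n$, such that (i)--(iv) hold on $\Omega_n$ whenever
\begin{equation}\label{event}
\|aG_n-P(Q)\|<\e_0,\qquad \Big\|n^{-1}\sum x_i-z\Big\|<\e_0,\qquad \|\Pi\x-Q\|<\e_0
\end{equation}
for some linear map $\Pi:\R^n\to\R^d$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:8}.} Put $R=aG_n-P(Q)$. We first replace this functional of
the past by a function of $q$, as is done for equations with a small delay \cite{Chi}.
Let $\chi$ be a smooth compactly supported function equal to $1$ on $O$. Choose $r_0>0$
smaller than $\lambda/(8|e_*|)$ and than half the distance from the range of $P$ to
$\partial\I$. Consider the functions $\rho$ that vanish outside the support of $\chi$ and
satisfy $\sup|\rho|\le r_0$ and ${\rm Lip}\,\rho\le r_0$. For such $\rho$, let
$\varphi_t$ be the flow of $\tilde V=\delta V+\rho e_*$, and put
\[
\eta^q(t)=(P+\rho)(\varphi_tq)\quad(t\le0),\qquad
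({\cal T}\rho)(q)=\chi(q)R(\eta^q,\infty).
\]
Since ${\rm Lip}\,\tilde V\le\lambda/4$, the value $\eta^q(-\tau)$ is Lipschitz in $q$,
and in $\rho$ for the uniform norm, with constant $Ce^{\lambda\tau/4}$. By (\ref{kernel}),
${\cal T}\rho$ is bounded and Lipschitz with constant $C\e_0$, and $\cal T$ contracts
the uniform norm by the factor $C\e_0$. For small $\e_0$ it has a fixed point.

If $\rho\in C^1$ and $F\in\B$, then
\begin{equation}\label{der}
D_qF(\eta^q,\infty)=\int_0^\infty\partial F(\eta^q,\infty,\tau)\,
(DP+D\rho)(\varphi_{-\tau}q)\,D\varphi_{-\tau}(q)\,d\tau .
\end{equation}
In the resulting formula for $D{\cal T}\rho$, and in the variational equation for
$D\varphi$, replace $D\rho$ by an arbitrary continuous covector field bounded by $r_0$
and vanishing outside the support of $\chi$. We get a map that contracts in this field,
by the factor $C\e_0\int(1+\tau)e^{-3\lambda\tau/4}d\tau$, and is continuous in $\rho$ by
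dominated convergence. By the fibre contraction theorem \cite{HP}, the derivatives of the
iterates ${\cal T}^k0$ converge uniformly. So the fixed point, denoted $\rho$ from now on,
satisfies
\begin{equation}\label{rho}
\|\rho\|_{C^1}\le C\e_0,\qquad \rho(q)=R(\eta^q,\infty)\quad(q\in O).
\end{equation}
By (\ref{der}), the function $q\mapsto F(\eta^q,\infty)$ has $C^1$ norm at most $C\|F\|$.

{\it Assertions (i) and (iii).} For small $\e_0$ the field $\tilde V$ has an invariant
manifold $\Mf_1=\iota_1(\Mf)\subset O$. The field
$\tilde Y=\delta^{-1}(D{\rm pr}\cdot\tilde V)\circ\iota_1$ is $C^1$ and $\e$-close to $Y$.
Put
\[\hat\x(q)=\x(\eta^q,\infty),\qquad \iota=\hat\x\circ\iota_1 .\]
Let $q\in\Mf_1$. Then $\varphi_tq$ is a bounded solution of (\ref{q}) in $O$ with input
$\eta^q$. The stable system (\ref{chain}) has only one bounded solution on $(-\infty,0]$,
so $Q(\eta^q,\infty)=q$. Therefore
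\[a(\m,\phi(\hat\x(q)))=aG_n(\eta^q,\infty)=P(q)+\rho(q)=\eta^q(0).\]
Thus the solution $\hat\x(\varphi_tq)$ of (\ref{driven}) satisfies the closing relation
at all times, and it solves (\ref{dyn}). By (\ref{event}), $\Pi\iota-\iota_1$ has $C^1$
norm at most $C\e_0$. So $\Pi\iota$ is $C^1$-close to the embedding $\iota_0$, and $\iota$
is an embedding. This proves (i). At $T=\infty$ we have $z=z_1$. So the mean of
$\hat\x(q)$ differs from $q_1$ by less than $\e_0+\e/4$ on $\Mf_1$, which gives (iii).

{\it Assertions (ii) and (iv).} Let $\x(t)$ solve (\ref{dyn}), and put
$\eta(t)=a(\m,\phi(\x(t)))$ for $t\ge0$. We treat two situations together.
\begin{itemize}
\item For (ii), $|\x(0)-\hat\x(q^0)|=r\le r_*\le1$ with $q^0\in\Mf_1$, and we put
$q(t)=Q(\eta_t,\infty)$ for $t\ge0$.
\item For (iv), $\x(0)=\x^{\rm in}$ and $q^0=q^{\rm in}$, and we put $q(t)=Q(\eta_t,t)$
for $t\ge0$.
\end{itemize}
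In both, we set $\eta(t)=\eta^{q^0}(t)$ and $q(t)=\varphi_tq^0$ for $t<0$. Let $t_*$ be
the first time $t\ge0$ at which $\eta$ leaves the interior of $\I$ or $q$ leaves $O$.
For $0\le t\le t_*$ define $\omega(t)$ by
\[\eta(t)=P(q(t))+R(\eta_t,\infty)+\omega(t).\]
We claim that
\begin{equation}\label{omega}
|\omega(t)|\le2\e_0+Cr_*,\qquad
|\omega(t)|+|\x(t)-\x(\eta_t,\infty)|\le Be^{-\lambda t},
\end{equation}
with $B=Cr$ for (ii) and $B=Cn^{1/2}$ for (iv). For (ii), $\x(t)$ and $\x(\eta_t,\infty)$
are regular solutions of the same equation (\ref{driven}), so this follows from
Lemma~\ref{lem:1} and $|\m|=1$. For (iv) we have $\x(t)=\x(\eta_t,t)$ and
$\omega(t)=R(\eta_t,t)-R(\eta_t,\infty)$. The claim then follows from (\ref{fade}) and
the bound $|Q(\eta_t,t)-Q(\eta_t,\infty)|\le Ce^{-\lambda t}$.

Put $\Delta(t)=\eta(t)-(P+\rho)(q(t))$, which vanishes for $t<0$. For all $t\le t_*$,
\begin{equation}\label{forced}
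q'=\tilde V(q)+\Delta e_*,\qquad |\Delta|\le C(\e_0+r_*).
\end{equation}
Thus $q'-\delta V(q)$ is uniformly small. An asymptotically stable compact set has
arbitrarily small compact forward invariant neighborhoods that the flow maps into their
interior in a fixed time. By Gronwall's inequality, for small $\e_0$ and $r_*$ the curve
$q(t)$ therefore stays in a prescribed neighborhood of $\Mf_0$ for (ii), and of $\cal A$
for (iv). We choose this neighborhood with closure in $O$ and in the region where the
distance to $\Mf_1$ is halved. For (iv) we also take its closure inside
${\rm pr}^{-1}(U)$. Moreover, $\eta=(P+\rho)(q)+\Delta$ stays away from $\partial\I$.
Hence $t_*=\infty$.

It remains to prove that $\Delta$ decays. Gronwall's inequality, applied to
(\ref{forced}) backwards from time $t$, gives
\[|q(t-\tau)-\varphi_{-\tau}q(t)|\le C\int_0^\tau e^{\lambda(\tau-s)/4}|\Delta(t-s)|ds .\]
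Consequently
\begin{equation}\label{memory}
\int_0^\infty e^{-\lambda\tau}|\eta(t-\tau)-\eta^{q(t)}(-\tau)|d\tau
\le C\int_0^te^{-\lambda(t-s)}|\Delta(s)|ds .
\end{equation}
By (\ref{rho}), $\Delta(t)=R(\eta_t,\infty)-R(\eta^{q(t)},\infty)+\omega(t)$. So
(\ref{kernel}), (\ref{omega}) and (\ref{memory}) give
\[|\Delta(t)|\le Be^{-\lambda t}+C\e_0\int_0^te^{-\lambda(t-s)}|\Delta(s)|ds .\]
For small $\e_0$ it follows that $|\Delta(t)|\le2Be^{-\lambda t/2}$. Equation
(\ref{forced}) and the halving property now give $\dist(q(t),\Mf_1)\le CBe^{-\nu t}$,
with some $\nu\in(0,\lambda/2)$ independent of $n$. By (\ref{fade}), (\ref{omega}) and
(\ref{memory}),
\[|\x(t)-\hat\x(q(t))|\le Cn^{1/2}Be^{-\lambda t/2},\]
and $\hat\x$ is Lipschitz with constant $Cn^{1/2}$. This proves (ii). For (iv), all limit
points of $q(t)$ lie in $\Mf_1\cap{\rm pr}^{-1}(U)=\iota_1(U)$, so all limit points of
$\x(t)$ lie in $\iota(U)$.\fin

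Let ${\cal E}_n$ be the intersection of $\Omega_n$ with the event (\ref{event}). By
Lemma~\ref{lem:5}, the second condition in (\ref{event}) holds with probability tending to
one. The same is true of the third. Indeed, by Lemmas \ref{lem:5} and \ref{lem:6}, with
probability tending to one there are neurons whose functions $x_i$ lie in any fixed
neighborhoods of $z$, $z_1$, $z+z_2,\dots,z+z_d$, and $Q$ is a fixed linear function of
these $d+1$ elements. Finally, $a^{-1}P(Q)\in S_G$ by Lemma~\ref{lem:6}. Since $G_n$
converges in law to $G$,
\[
\liminf_{n\to\infty}\Prob\{{\cal E}_n\}\ge\Prob\{\|aG-P(Q)\|<\e_0\}>0 .
\]
This completes the proof of Theorem~\ref{thm:1}.\fin

{\bf Proof of Theorem \ref{thm:2}.} For $F\in\B$ put
$\psi(F)=\max\{0,1-\|aF-P(Q)\|/\e_0\}$. By Lemma~\ref{lem:6}, the number
$p=E\{\psi(G)\}/2$ is positive. Let $Z_n=E\{\psi(G_n)\,|\,\J\}$. By Lemma~\ref{lem:5},
\[E\{Z_n\}\to2p,\qquad E\{Z_n^2\}=E\{\psi(G_n)\psi(\tilde G_n)\}\to4p^2 .\]
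So $Z_n\to2p$ in probability. The conditional probability of the first condition in
(\ref{event}) is at least $Z_n$. The conditional probabilities of $\Omega_n$ and of the
other two conditions tend to one in probability. This gives (\ref{quenched}).\fin

{\bf Proof of Corollary \ref{cor:1}.} Take for $U$ a small sublevel set of a smooth
Lyapunov function of the attractor. Hyperbolic attractors are structurally stable
\cite{FH}. So for small $\e$ the maximal $\tilde Y$-invariant subset of $U$ is a
hyperbolic attractor, orbit equivalent to the given one. By (iv), the solution converges
to its image under $\iota$. By (ii), the linearized flow of (\ref{dyn}) contracts the
normal bundle of $\iota(\Mf)$ exponentially, so this image is a hyperbolic attractor in
$\R^n$.

Apply this to an equilibrium, to a cycle, and to the suspension of a hyperbolic
automorphism of the two-dimensional torus. In the last case we use the theorem of Bowen
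and Ruelle \cite{BR}. For a $C^2$ flow, the time averages of Lebesgue almost every point
in the basin of a hyperbolic attractor converge to one ergodic measure, whose entropy is
the sum of its positive Lyapunov exponents. The flow (\ref{dyn}) is $C^2$ and has at most
countably many such attractors. The vector $\x^{\rm in}$ has a density and is independent
of $(\J,\bb)$. So the solution is almost surely chaotic on the event considered. The
three types of behavior exclude each other, which gives the upper bounds.\fin

{\bf Proof of Corollary \ref{cor:2}.} The assertions (i)--(iii) depend only on $\Gamma$.
By Theorem~\ref{thm:1} they hold on a set of standard Gaussian measure at least $p$ in
$\R^{n^2}$. By the Gaussian isoperimetric inequality \cite{Bog}, the neighborhood of this
set of radius $C(p)+s$ has measure at least $1-e^{-s^2/2}$. By (\ref{J}), the map
$\Gamma\mapsto\J$ is Lipschitz with constant $Ln^{-1/2}$ in the Hilbert--Schmidt
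norm.\fin

\end{document}
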